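# SHARP DIMENSION-FREE RATES FOR MONTE CARLO BAYES DECISIONS WITH MONOTONE LOSSES OF DISTANCE

Claude

*Autonomous unpublished manuscript*

## Summary

We study Bayes estimation in Euclidean space under a loss $\Phi(\|a-\theta\|)$, where $\Phi$ is nondecreasing, lower semicontinuous and zero only at the origin. We ask whether, for every $\varepsilon>0$, some number of posterior draws that depends on neither the posterior nor the dimension gives, with probability $3/4$, an action within a factor $1+\varepsilon$ of the Bayes risk. This is so if and only if $\log\Phi(e^x)$ is uniformly continuous.

For every such loss with $\Phi(2t)/\Phi(t)$ bounded, we determine three worst-case errors, up to factors depending only on that bound:

- the regret of direct sampling over arbitrary closed decision sets;
- the relative error of the infimum under the best importance function;
- the regret of direct sampling when the loss and the decision set are convex.

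In the first and third cases no other use of the draws improves the rate. In the third, the hardest posteriors have at most four atoms on a line.

*Keywords:* Bayesian decisions, Monte Carlo importance sampling, convergence of infima, minimax rates, power means.

## 1. Introduction and Problem Setting

A Bayes point estimate solves

$$v=\min_{a\in A}f(a),\qquad f(a)=\int\Phi(\|a-\theta\|)\,\Pi(d\theta),\tag{1.1}$$

where $\Pi$ is the posterior on $\mathbb R^q$, the norm is Euclidean, and $A\subset\mathbb R^q$ is nonempty and closed. Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is

**A1** nondecreasing and lower semicontinuous,

**A2** zero at $t=0$ and positive for $t>0$.

A *problem* is a triple $(q,A,\Pi)$ with $0<v<\infty$. Given independent draws $\theta_1,\dots,\theta_n$ from a law $P$ with $\Pi\ll P$ and $w=d\Pi/dP$, Monte Carlo replaces (1.1) by

$$v_n=\min_{a\in A}f_n(a),\qquad f_n(a)=\frac1n\sum_{i=1}^n w(\theta_i)\,\Phi(\|a-\theta_i\|).\tag{1.2}$$

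*Direct sampling* is the case $P=\Pi$. Both minima are attained, since the functions are lower semicontinuous and tend to their suprema as $\|a\|\to\infty$.

A *Monte Carlo action* is any minimizer in (1.2). The *regret* of an action $a$ is $f(a)/v-1$. A *method* is any measurable, possibly randomized, rule that turns $n$ direct draws into an action. It may use $\Phi$, $q$, $A$ and $n$, but not $\Pi$.

Berger and Salinetti [1, Theorem 3.15] proved that $v_n\to v$ almost surely for $A=\mathbb R^q$, under mild conditions on $w$ and on the tail of $\Phi$. Their theorem concerns one problem at a time and gives no rule for choosing $n$. Simulation, however, is used precisely when the posterior is poorly understood and the dimension is large. This leads to the question: *for which losses can $n$ be fixed without knowing the posterior or the dimension, how large must it be, and what is gained by choosing the importance function well?*

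The first part is settled by the condition

$$\lim_{x\downarrow0}\ \sup_{R>0}\frac{\Phi((1+x)R)}{\Phi(R)}=1,\tag{1.3}$$

which says that $\log\Phi(e^x)$ is uniformly continuous. Under (1.3), direct sampling works for all problems at once. Without it no method does, even with $A=\mathbb R^q$ (Theorem 3.5).

For the rates, let $D=\sup_{t>0}\Phi(2t)/\Phi(t)$, which is finite under (1.3). For $0<r\le R$ put $\delta_n(r,R)=r\min\{1,\sqrt{\Phi(R)/(n\Phi(r))}\}$, and define

$$\omega_n=\frac1{\sqrt n}+\sup_{0<r\le R}\left[\frac{\Phi(R+\delta_n(r,R))}{\Phi(R)}-1\right],\qquad 
\gamma_n=\frac1{\sqrt n}+\sup_{R>0}\left[\frac{\Phi(R+R/\sqrt n)}{\Phi(R)}-1\right].\tag{1.4}$$

Thus $n^{-1/2}\le\gamma_n\le\omega_n\le D$. Suppose $D<\infty$. In the following statements worst cases range over all dimensions, regret bounds hold with probability $3/4$, and orders allow factors depending on $D$.

- The worst-case regret of direct sampling has order $\omega_n$, and no method does better (Theorem 3.3).
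- With the best importance function, the worst-case value of $E|v_n/v-1|$ has order $\gamma_n$ (Theorem 3.6).
- For convex $\Phi$ and convex $A$, the optimal regret has the order of an explicit one-dimensional modulus, and direct sampling attains it (Theorem 4.4).

Rates for a fixed problem go back to Shao [10]. Schötz [9] gives dimension-free rates for generalized Fréchet means, with constants depending on the distribution. The closest work on bounds uniform in $\Pi$ concerns $\Phi(t)=t^p$, $p\ge1$. For $A=\mathbb R^q$, Cohen-Addad, Saulpic and Schwiegelshohn [4] gave dimension-free bounds and asked for the exact sample size, which Woodruff and Yasuda [12] found up to logarithmic factors. Carmel and Krauthgamer [3] obtained sharp bounds for $p=1,2$, including a "stable" version that corresponds to arbitrary decision sets.

Corollary 4.7 gives the orders for every $p>0$, without logarithms and for the unmodified minimizer. Theorems 3.3 and 3.6 need neither convexity nor smoothness.

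Several ingredients are borrowed. Our importance function is of the sensitivity type of Langberg and Schulman [7], and Lipschitz versions of (1.3) are used by Feldman and Schulman [6]. The lower bounds follow the testing arguments of Le Cam and Assouad [11]. The convex modulus is a Hellinger modulus in the sense of Donoho and Liu [5]. The main new tool is Proposition 2.5, which controls all distance scales at the cost of one.

Section 2 bounds the deviations of $f_n$. Section 3 treats general losses, and Section 4 convex ones.

## 2. Deviations of Radial Integral Functionals

Unless they are called absolute, the positive constants $C,c$ depend only on $D$. They may change from line to line. The suprema below are taken over jointly Borel families and are therefore universally measurable. We often use

$$\Phi(s+t)\le D\,[\Phi(s)+\Phi(t)].\tag{2.1}$$

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, let $T\subset\mathbb R^m$ be bounded, and put $X=\sup_{t\in T}|\sum\xi_it_i|$. We need two published inequalities. If the $\varphi_i$ are 1-Lipschitz and vanish at 0, then [8, Theorem 4.12]

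$$E\sup_{t\in T}\Big|\sum\xi_i\varphi_i(t_i)\Big|\le2EX.\tag{2.2}$$

If $\|t\|\le\sigma$ on $T$, then [2, Theorem 6.10]

$$\Pr(X>EX+x)\le e^{-x^2/(8\sigma^2)},\qquad x>0.\tag{2.3}$$

**2.4 Proposition:** *Let $x_1,\dots,x_m\in\mathbb R^q$ and $r>0$. Suppose that $|\varphi_i(y)-\varphi_i(y')|\le b_i+\ell_i|y-y'|$ on $\{\|a-x_i\|^2:\|a\|\le r\}$. Then*

$$E\sup_{\|a\|\le r}\Big|\sum\xi_i\big[\varphi_i(\|a-x_i\|^2)-\varphi_i(\|x_i\|^2)\big]\Big|\le\sum b_i+6r\Big(\sum\ell_i^2\max(r,\|x_i\|)^2\Big)^{1/2}.$$

**Proof:** The function $\inf_{y'}[\varphi_i(y')+\ell_i|y-y'|]$ is $\ell_i$-Lipschitz and lies between $\varphi_i-b_i$ and $\varphi_i$. Substituting it for $\varphi_i$ costs at most $\sum b_i$. By (2.2), what remains is at most

$$2E\sup_{\|a\|\le r}\Big|\sum\xi_i\ell_i(\|a\|^2-2\langle a,x_i\rangle)\Big|\le2r^2\Big(\sum\ell_i^2\Big)^{1/2}+4r\Big(\sum\ell_i^2\|x_i\|^2\Big)^{1/2}.\qquad\square$$

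Applying this at each distance scale and adding would cost a factor equal to the number of scales. The next result avoids that loss. An action close to a heavy cluster of points has little freedom left at the larger scales.

**2.5 Proposition:** *Let $\psi:[0,\infty)\to[0,H]$ be nondecreasing, with $|\psi(s)-\psi(s')|\le\Lambda|\log(s/s')|$ for $s,s'>0$. For all $q$ and all $x_1,\dots,x_m\in\mathbb R^q$,*

$$E\sup_{a\in\mathbb R^q}\Big|\sum\xi_i\psi(\|a-x_i\|)\Big|\le C_0(H+\Lambda)\sqrt m,$$

*where $C_0$ is an absolute constant.*

**Proof:** All constants in this proof are absolute, and we may assume $\Lambda>0$. For $k\in\mathbb Z$ put

$$u_k=\psi(2^{k+1})-\psi(2^k),\qquad\psi_k(s)=\psi(2^{k+1})-\psi\big(\min\{\max(s,2^k),2^{k+1}\}\big).$$

Then $\sum u_k\le H$ and $0\le\psi_k\le u_k\le\Lambda$. The function $\psi_k$ vanishes for $s\ge2^{k+1}$ and is $(\Lambda4^{-k}/2)$-Lipschitz in $s^2$. Moreover

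$$\psi(s)=\psi(\infty)-[\psi(0+)-\psi(0)]\,1\{s=0\}-\sum_k\psi_k(s).$$

The first two terms contribute at most $2H\sqrt m$. For the second, bound $\max_x|\sum_{x_i=x}\xi_i|$ by the root of the sum of the squares. It remains to estimate $E\sup_a\sum_k|Z_k(a)|$, where $Z_k(a)=\sum_i\xi_i\psi_k(\|a-x_i\|)$.

*Centres.* Let $N(a,\rho)=\#\{i:\|a-x_i\|\le\rho\}$. For integers $j\ge0$ with $2^j\le m$, let $\rho_j(a)$ be the least $\rho$ with $N(a,\rho)\ge2^j$.

List the index sets of size $2^j$ by increasing diameter of the corresponding points. Keep a set whenever it is disjoint from those already kept, and choose one point of each kept set as a *$j$-centre*. There are at most $m2^{-j}$ such centres.

The $2^j$ points nearest to $a$ have diameter at most $2\rho_j(a)$, and their index set meets a kept set of no larger diameter. We can therefore assign to each $a$ a $j$-centre within distance $3\rho_j(a)$.

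*One scale.* Fix $k$ with $u_k>0$. If $N(a,2^{k+1})=0$, then $Z_k(a)=0$. Otherwise put

$$j=j_k(a)=\lfloor\log_2N(a,2^{k+1})\rfloor,$$

and let $z$ be the $j$-centre of $a$. Then $\rho_j(a)\le2^{k+1}$ and $\|a-z\|\le6\cdot2^k$. Only the $M_z=N(z,2^{k+3})$ points near $z$ can contribute to $Z_k(a)$, and

$$2^j\le M_z\le N(a,2^{k+4}).$$

Let $t_l=2^{l+k}u_k/\Lambda$, and let $l\ge0$ be the least integer with $\|a-z\|\le t_l$. Then $t_l\le t_0+2\|a-z\|\le13\cdot2^k$.

Group the actions into cells according to $(j,z,l)$. For a nonempty cell let $X$ be the supremum of $|Z_k|$ over it, and put $\mu=2^lu_k\sqrt{M_z}$. Proposition 2.4, centred at $z$ with radius $t_l$, gives

$$EX\le u_k\sqrt{M_z}+39\mu\le40\mu.$$

On the cell, $Z_k(a)$ has fewer than $2^{j+1}$ nonzero terms. Hence (2.3) applies with $\sigma=u_k2^{(j+1)/2}$, and

$$E(X-41\mu)_+^4\le\frac{E(X-EX)_+^5}{\mu}\le\frac{C\sigma^5}{\mu}\le Cu_k^4\,4^j2^{-l}.$$

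The sum of these bounds over all cells is at most $Cu_k^4m^2$. Thus $Y_k=\sup_{\rm cells}(X-41\mu)_+$ satisfies $EY_k\le Cu_k\sqrt m$. Since $2^lu_k\le u_k+6\Lambda2^{-k}\rho_j(a)$, we obtain

$$|Z_k(a)|\le Y_k+41u_k\sqrt m+246\,\Lambda\,2^{-k}\rho_{j_k(a)}(a)\,2^{(j_{k+3}(a)+1)/2}.\tag{2.6}$$

*All scales.* The first two terms of (2.6) add up to at most $CH\sqrt m$ in expectation. For the third, fix $a$ and a value $j$, and consider those $k$ with $j_{k+3}(a)=j$.

The sequence $j_k(a)$ is nondecreasing, so at most three of these $k$ have $j_k(a)<j$. For each of them $2^{-k}\rho_{j_k(a)}(a)\le2$. For the others, the numbers $2^{-k}\rho_j(a)$ are at most 2 and decrease geometrically, so their sum is at most 4. The third terms therefore add up to at most

$$2460\,\Lambda\sum_{2^j\le m}2^{(j+1)/2}\le C\Lambda\sqrt m.\qquad\square$$

We return to (1.2). In all upper bounds we translate so that $0\in A$ is a Bayes action, and write

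$$R=\|\theta\|,\qquad G_n=f_n-f,\qquad\Delta(r)=E\sup_{\|a\|\le r}|G_n(a)-G_n(0)|.$$

**2.7 Proposition:** *Let $D<\infty$, $w\le2$ and $r>0$. Suppose that the measurable functions $b,L\ge0$ satisfy, whenever $R>2r$,*

$$|\Phi(x)-\Phi(y)|\le b(\theta)+L(\theta)|x-y|,\qquad x,y\in[R-r,R+r].\tag{2.8}$$

*Then*

$$\Delta(r)\le C\gamma_n\Phi(r)+2\int_{R>2r}b\,d\Pi+12r\Big(\frac1n\int_{R>2r}wL^2\,d\Pi\Big)^{1/2}.\tag{2.9}$$

**Proof:** By symmetrization,

$$\Delta(r)\le\frac2nE\sup_{\|a\|\le r}\Big|\sum\xi_iw(\theta_i)\big[\Phi(\|a-\theta_i\|)-\Phi(\|\theta_i\|)\big]\Big|.$$

Condition on the draws and split the sum.

For draws with $R>2r$, we have $|x-y|\le|x^2-y^2|/R$ in (2.8). Proposition 2.4 with $b_i=wb$ and $\ell_i=wL/R$, followed by Jensen's inequality, gives the last two terms of (2.9).

For draws with $R\le2r$, all distances are at most $3r$, and (2.2) removes the weights at the cost of a constant. Let $\psi$ agree with $\Phi$ at 0 and at the points $3r(1+n^{-1/2})^{-l}$, $l\ge0$. Interpolate linearly in $\log s$, and keep $\psi$ constant beyond $3r$.

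Each step of this grid changes $\Phi$ by at most $\gamma_n\Phi(3r)$. Hence $|\psi-\Phi|\le\gamma_n\Phi(3r)$ on $[0,3r]$, and Proposition 2.5 applies with $H=\Phi(3r)$ and $\Lambda=2\gamma_n\sqrt n\,\Phi(3r)$. As $\gamma_n\ge n^{-1/2}$, these draws contribute at most $C\gamma_n\Phi(r)$. $\square$

## 3. Monte Carlo Approximations with General Losses

Two constructions supply the lower bounds.

**3.1 Proposition:** *Let $\Pi_\pm$ have Hellinger affinity at least $1-1/(8n)$. Suppose that their risks satisfy $f_++f_-\ge2m$ on $A$, and that $0<v_\pm\le(1-\chi)m$ with $\chi>0$. Then every method has regret at least $\chi$ with probability greater than $1/4$ under one of the two laws.*

**Proof:** The $n$-fold products have affinity at least $7/8$, so their total variation distance is at most $\sqrt{15}/8<1/2$. If $\hat a$ is the output of the method, the events $\{f_+(\hat a)\ge m\}$ and $\{f_-(\hat a)\ge m\}$ cover the sample space. Their probabilities under $\Pi_+$ and $\Pi_-$ respectively thus add up to more than $1/2$. Finally $m\ge(1+\chi)v_\pm$. $\square$

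**3.2 Proposition:** *Let $0<r\le R$ and $\kappa=\min\{1,\Phi(R+\delta_n(r,R))/\Phi(R)-1\}$. There are an integer $d\ge24n\Phi(r)/\Phi(R)$ and numbers $\delta,S>0$, $\ell_-\ge\Phi(R)$ and $\ell_+\ge(1+\kappa/10)\ell_-$ with the following property. The points $a_\tau=\delta\tau$, $\tau\in\{\pm1\}^d$, have norm at most $r$, and for $s=\pm1$,*

$$\Phi(\|a_\tau-sSe_i\|)=\ell_-\ \text{ if }s=\tau_i,\qquad\Phi(\|a_\tau-sSe_i\|)=\ell_+\ \text{ if }s\ne\tau_i.$$

**Proof:** Put $\delta=\delta_n(r,R)/7$. One of the seven steps from $R$ to $R+7\delta$ starts at a point $R'$ with

$$\Phi(R'+\delta)\ge(1+\kappa)^{1/7}\Phi(R')\ge(1+\kappa/10)\Phi(R').$$

Take $d=\lceil r^2/(2\delta^2)\rceil$. It is as large as claimed, and $\delta^2d\le r^2$. Put

$$S=\delta+\sqrt{R'^2-\delta^2(d-1)}\ \ge\ \delta+R'/\sqrt2.$$

The two squared distances are then $R'^2$ and $R'^2+4S\delta\ge(R'+\delta)^2$. $\square$

**3.3 Theorem:** *(a) Let $D<\infty$. In every problem, with probability at least $3/4$, all Monte Carlo actions from direct sampling have regret at most $C\omega_n$.*

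*(b) There is an absolute constant $c_0>0$ with the following property. For every $\Phi$ and $n$ there are a dimension $q$ and a finite set $A$ such that every method has, under some $\Pi$, regret at least $c_0\min(1,\omega_n)$ with probability greater than $1/4$.*

**Proof:** (a) Let $R>2r$ and $\delta=\delta_n(r,R-r)$. Each $s\in[R-r,R+r]$ has $\delta\le\delta_n(r,s)$, so

$$\Phi(s+\delta)-\Phi(s)\le\omega_n\Phi(s)\le D\omega_n\Phi(R).$$

On that interval, therefore, $|\Phi(x)-\Phi(y)|\le D\omega_n\Phi(R)(1+|x-y|/\delta)$. Since $r/\delta\le1+\sqrt{nD\Phi(r)/\Phi(R)}$, condition (2.8) holds with

$$b=3D\omega_n\Phi(R),\qquad L=D^{3/2}\omega_n\sqrt{n\Phi(r)\Phi(R)}\,/\,r.$$

As $\int\Phi(R)\,d\Pi=v$, Proposition 2.7 gives

$$\Delta(r)\le C\omega_n\,[\Phi(r)+v].\tag{3.4}$$

With probability at least $7/8$ we have $f_n(0)\le8v$. By (2.1), every Monte Carlo action $\hat a$ then satisfies

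$$\Phi(\|\hat a\|)\le D[f_n(\hat a)+f_n(0)]\le16Dv.$$

The set $\{a:\Phi(\|a\|)\le16Dv\}$ is an increasing union of balls of radii $r$ with $\Phi(r)\le16Dv$. By (3.4), monotone convergence and Markov's inequality, $|G_n(a)-G_n(0)|\le C\omega_nv$ on this set with probability at least $7/8$. It remains to note that $f(\hat a)-v\le G_n(0)-G_n(\hat a)$.

(b) It suffices to treat the two terms of $\omega_n$ separately. For the first, take $A=\{0,1\}$ and laws on $\{0,1\}$ with $\Pi_\pm\{1\}=(1\pm u)/2$, where $u=(8n)^{-1/2}$. Proposition 3.1 applies with $m=\Phi(1)/2$ and $\chi=u$.

For the second, fix $r\le R$ and take $A=\{a_\tau\}$ from Proposition 3.2. Put $\eta=\Phi(r)/\ell_-\le1$. For a uniformly random $\sigma\in\{\pm1\}^d$, let $\Pi_\sigma$ give mass $1-\eta$ to the origin and mass $\eta/d$ to each $\sigma_iSe_i$. Then $a_\sigma$ is a Bayes action and $v\le2\Phi(r)$.

The expected number of coordinates seen in the draws is at most $\eta n\le d/24$. With probability at least $11/12$, at least $d/2$ coordinates are unseen. Given the draws, their signs remain independent and uniform, so the method gets at least half of them wrong with probability at least $1/2$.

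Thus, with probability at least $11/24$, the excess risk is at least $\eta(\ell_+-\ell_-)/4\ge\kappa\Phi(r)/40$, and the regret is at least $\kappa/80$. The same holds for some fixed $\sigma$. Now choose $r,R$ so that $\kappa$ is at least half of its supremum. $\square$

The qualitative criterion is unchanged if only unconstrained estimation is considered, although its necessity then needs a different example.

**3.5 Theorem:** *The following are equivalent.*

*(i) Condition (1.3) holds.*

*(ii) For every $\varepsilon>0$ there is $n_0$ such that, for $n\ge n_0$ and in every problem, all Monte Carlo actions from direct sampling have regret at most $\varepsilon$ with probability at least $3/4$.*

*(iii) For every $\varepsilon>0$ there is $n$ such that, for each $q$, some method for $A=\mathbb R^q$ has regret at most $\varepsilon$ with probability at least $3/4$ in every problem $(q,\mathbb R^q,\Pi)$.*

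**Proof:** Assume (i). Then $D<\infty$, and $\Phi(R)/\Phi(r)\le D(R/r)^p$ with $p=\max(2,\log_2D)$. Writing $x=r/R$,

$$\delta_n(r,R)/R\le x\min\{1,(D/n)^{1/2}x^{-p/2}\}\le(D/n)^{1/p}.$$

So $\omega_n\to0$, and Theorem 3.3 gives (ii). A measurable choice of minimizer turns (ii) into (iii). We now show that (iii) fails when (i) does. Fix $n$.

*The case $D=\infty$.* On the line, let $\Pi_\pm$ give mass $\eta=1/(4n)$ to $\pm2R$ and the rest to 0. Then $v_\pm\le\Phi(R)$. With probability at least $3/4$ all draws equal 0. Hence, under one of the two laws and with probability at least $3/8$, the output is at distance at least $2R$ from the rare atom. Its risk is then at least $\eta\Phi(2R)$, which is an arbitrarily large multiple of $\Phi(R)$ for suitable $R$.

*The case $D<\infty$.* There is $\kappa>0$ such that, for every $x>0$, some $S>0$ has $\Phi(S)\ge(1+\kappa)\Phi(S/(1+x))$. Choose integers $K>2$ and $J$ with

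$$(1-2/K)\big(1+\kappa/2-1/(2K)\big)\ge1+\kappa/4,\qquad(1-1/K)^{J-1}<1/D.$$

Put $d_j=K^jn$ and $y_j=\Phi(S\sqrt{1-1/d_j})$. Taking $x$ small, we can choose $S$ with $\Phi(S)\ge(1+\kappa)y_J$. Since $y_1\ge\Phi(S/2)\ge y_J/D$, some $j\in\{2,\dots,J\}$ has $y_{j-1}\ge(1-1/K)y_j$.

Let $q=d=d_j$, and let $\Pi_\sigma$ be uniform on the points $\sigma_iSe_i$, with $\sigma$ uniformly random. Its mean is at distance $S\sqrt{1-1/d}$ from every atom, so $v\le y_j$.

Given the output $\hat a$, call $i$ *good* if coordinate $i$ is unseen and $\h a_i^2\le K\|\hat a\|^2/d$. At least $(1-2/K)d$ indices are good. For such an index,

$$\|\hat a-\sigma_iSe_i\|^2=S^2+\|\hat a\|^2-2S\sigma_i\hat a_i\ge S^2(1-K/d),$$

and the left side is at least $S^2$ when $\sigma_i\hat a_i\le0$. With conditional probability at least $1/2$, this last inequality holds for at least half of the good indices. In that event,

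$$f(\hat a)\ge(1-2/K)\,\frac{y_{j-1}+\Phi(S)}2\ge(1+\kappa/4)\,v.$$

As $\kappa$ does not depend on $n$, (iii) fails. $\square$

Direct sampling never approximates the *infimum* with uniformly small relative error. If $\Pi$ has two atoms, one of them very rare, and $A=\mathbb R^q$, then $v_n=0<v$ with high probability. A suitable importance function removes this obstacle.

**3.6 Theorem:** *(a) Let $D<\infty$. In any problem, take a pilot action $a_1\in A$ with $f(a_1)\le Kv$ and sample from*

$$P(d\theta)=\frac12\Big(1+\frac{\Phi(\|a_1-\theta\|)}{f(a_1)}\Big)\Pi(d\theta).$$

*Then $E|v_n/v-1|\le C\gamma_n$, where $C$ depends only on $D$ and $K$. For $n\ge32$, all Monte Carlo actions have regret at most $C\gamma_n$ with probability at least $3/4$.*

*(b) There is an absolute constant $c_0>0$ with the following property. For every $\Phi$ and $n$ there is a problem in which every sampling law $P$ with $\Pi\ll P$ gives $Ev_n\le[1-c_0\min(1,\gamma_n)]\,v$.*

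**Proof:** (a) Constants may here depend on $K$. We have $w\le2$ and $w(\theta)\Phi(\|a_1-\theta\|)\le2Kv$. By (2.1), $\Phi(\|a_1\|)\le D(K+1)v$, and a second use of (2.1) gives $w\Phi(R)\le Cv$.

Steps of length $R/(2\sqrt n)$ show that (2.8) holds with

$$b=D\gamma_n\Phi(R),\qquad L=2D\gamma_n\sqrt n\,\Phi(R)/R.$$

Since $\int w\Phi(R)^2\,d\Pi\le Cv^2$, Proposition 2.7 yields $\Delta(r)\le C\gamma_n[\Phi(r)+v]$.

The bound on $w\Phi(R)$ also gives $0\le v_n\le f_n(0)\le Cv$ and $E|G_n(0)|\le Cv/\sqrt n$. By Chebyshev's inequality, $n^{-1}\sum w(\theta_i)\ge1/2$ outside an event of probability at most $4/n$. Then (2.1) gives $\Phi(\|\hat a\|)\le4Df_n(0)\le C'v$ for every Monte Carlo action $\hat a$.

Let $X$ be the supremum of $|G_n(a)-G_n(0)|$ over $\{a:\Phi(\|a\|)\le C'v\}$. Then $EX\le C\gamma_nv$, and outside the exceptional event

$$|v_n-v|\le|G_n(0)|+X,\qquad f(\hat a)-v\le X.$$

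Both assertions follow.

(b) First take $A=\{0,1\}$, with $\Pi$ uniform on $A$. The variables $Y_i=w(\theta_i)(1\{\theta_i=0\}-1\{\theta_i=1\})$ are centred and have $E|Y_i|=1$. Symmetrization and Khintchine's inequality give, with an absolute $c$,

$$1-\frac{Ev_n}v=\frac1nE\Big|\sum Y_i\Big|\ge\frac cnE\Big(\sum Y_i^2\Big)^{1/2}\ge\frac c{\sqrt n}.$$

For the second term of $\gamma_n$, use Proposition 3.2 with $r=R$, so that $d\ge24n$. Let $A=\{a_\tau\}$, and let $\Pi$ be uniform on the $2d$ points $\pm Se_i$. Then $v=(\ell_-+\ell_+)/2$. Write $W_i^\pm=n^{-1}\sum_kw(\theta_k)1\{\theta_k=\pm Se_i\}$. Minimizing coordinate by coordinate,

$$Ev_n=\ell_-+(\ell_+-\ell_-)\sum_iE\min(W_i^+,W_i^-).$$

By independence of the draws,

$$E\min(W_i^+,W_i^-)\le E[W_i^+1\{W_i^->0\}]\le\frac n{2d}P\{-Se_i\}.$$

The sum over $i$ is at most $1/48$. Hence $1-Ev_n/v\ge\frac{23}{48}(1-\ell_-/\ell_+)\ge\kappa/24$, and it remains to choose $R$. $\square$

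**3.7 Remark:** If $\Phi(t)/t^2$ is nonincreasing, then $D\le4$, $\delta_n(r,R)\le R/\sqrt n$ and $\omega_n\le4/\sqrt n$. An absolute constant times $\varepsilon^{-2}$ direct draws therefore suffice for the Huber, Cauchy, Tukey biweight and truncated quadratic losses, and for every concave loss.

Roughness slows convergence under every importance function. For example, $\Phi(t)=t+\min\{1,(t-1)_+^\alpha\}$ with $0<\alpha<1$ has $\omega_n\asymp\gamma_n\asymp n^{-\alpha/2}$. Exponential growth, or a single jump away from zero, violates (1.3).

## 4. Monte Carlo Approximations with Convex Losses

Now let $\Phi$ be convex, with $D<\infty$. Define

$$\chi_n=\sup\left\{1-\frac{E\big[(1+U)\Phi(|S-t|)+(1-U)\Phi(S+t)\big]}{2E\Phi(S)}\right\}.\tag{4.1}$$

The supremum runs over $t>0$ and random pairs $(S,U)\in[0,\infty)\times[0,1]$ with $EU^2\le1/(8n)$ and $0<E\Phi(S)<\infty$. Thus $\chi_n$ is the largest fraction of the risk that can be saved, on the line, by exploiting an asymmetry which $n$ draws cannot reliably detect.

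Put

$$T(s,t)=\Phi(s+t)-\Phi(|s-t|),\qquad B(s,t)=\Phi(s+t)+\Phi(|s-t|)-2\Phi(s).$$

Then $\chi_n$ is the least number such that, for all admissible $t,S,U$,

$$E[UT(S,t)]\le EB(S,t)+2\chi_nE\Phi(S).\tag{4.2}$$

Pairs taking at most two values suffice in (4.1). Indeed, for any $\chi$, the mean of the planar vector $(UT-B-2\chi\Phi(S),\,U^2)$ lies in a triangle spanned by three of its values. It can be moved to an edge without lowering the first coordinate or changing the second.

Let the measure $\mu$ be the second derivative of $x\mapsto\Phi(|x|)$. Then $B(s,t)=\int(t-|x-s|)_+\,\mu(dx)$. For $S$ uniform on $[\alpha,\beta]$, Fubini's theorem gives

$$EB(S,t)\le\frac{t^2\,\mu([\alpha-t,\beta+t])}{\beta-\alpha}.\tag{4.3}$$

Taking $[\alpha,\beta]=[1,2]$, $U$ constant and $t$ small shows that $\chi_n>0$.

**4.4 Theorem:** *Let $\Phi$ be convex, with $D<\infty$.*

*(a) In every problem with convex $A$, with probability at least $3/4$, all Monte Carlo actions from direct sampling have regret at most $C\chi_n$.*

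*(b) For $q=1$ and $A=\mathbb R$, every method has regret at least $\chi_n/2$ with probability greater than $1/4$, under some $\Pi$ with at most four atoms.*

**Proof:** (b) Choose $t$ and a pair $(S,U)$ with at most two values for which the expression in (4.1) is at least $\chi_n/2$. Let $\zeta=\pm1$ have conditional mean $U$ given $(S,U)$, and let $\Pi_\pm$ be the laws of $\pm\zeta S$.

Their affinity is at least $E\sqrt{1-U^2}\ge1-1/(8n)$. With $m=E\Phi(S)$, convexity gives $f_++f_-\ge2m$, while $f_\pm(\pm t)\le(1-\chi_n/2)m$. Apply Proposition 3.1.

(a) Let $e>0$ be a number to be chosen, and let $\Gamma=\{a\in A:f(a)\le v+e\}$. This set is compact. Choose $a\in\Gamma$ of maximal norm $r$. We may assume $r>0$, since otherwise $A=\{0\}$. Below, $\theta$ has law $\Pi$, and

$$\ell=\frac{\Phi(R+r)}{R+r}\ge\frac{\Phi(r)}r.$$

*The noise.* Choose $y>0$ so that $U=\min(1,\ell/y)$ has $EU^2=1/(8n)$. We claim that

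$$\Delta(r)\le Cr\,E[U\ell].\tag{4.5}$$

By convexity, $\gamma_n\le D/\sqrt n$, and $\Phi$ is $D\ell$-Lipschitz on $[0,R+r]$. In (2.8) take $(b,L)=(2rD\ell,0)$ where $\ell>y$, and $(b,L)=(0,D\ell)$ elsewhere. The terms of (2.9) are controlled by

$$E[\ell\,1\{\ell>y\}]\le E[U\ell],\qquad E[\ell^21\{\ell\le y\}]\le\frac{y^2}{8n},\qquad\frac{\Phi(r)}r\le\frac y{\sqrt{8n}}.$$

The last inequality holds because $U\ge\min\{1,\Phi(r)/(ry)\}$. Since also $E[U\ell]\ge yEU^2=y/(8n)$, (4.5) follows.

*Reduction to the line.* Put $x=\theta-a/2$, $h=a/2$, $\rho=\|x\|$, $\tau=r/2$ and $z=\rho+\tau$. Then $(R+r)/3\le z\le R+r$. The midpoint gap

$$Q=\Phi(\|x+h\|)+\Phi(\|x-h\|)-2\Phi(\rho)$$

satisfies $EQ=f(0)+f(a)-2f(a/2)\le e$, because $a/2\in A$. We construct a random $S\in[z/4,2z]$ such that

$$E[B(S,\lambda\tau)\mid\theta]\le C\lambda^2Q,\qquad0<\lambda\le1/8.\tag{4.6}$$

When $\rho\ge\tau/2$, write $h=h'+h''$, with $h'$ parallel and $h''$ orthogonal to $x$.

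Suppose first that $\rho\ge\tau/2$ and $\|h'\|\ge\tau/2$. Then

$$Q\ge B(\rho,\tau/2)\ge\tfrac\tau4\,\mu([\rho-\tau/4,\rho+\tau/4]).$$

Take $S$ conditionally uniform on $[\rho-\tau/8,\rho+\tau/8]$. Then (4.3) gives (4.6).

In the two remaining cases we have $Q\ge c\tau^2\Phi(z)/z^2$:

- If $\rho<\tau/2$, then $\|x+h\|+\|x-h\|\ge2\tau$. Hence $Q\ge2\Phi(\tau)-2\Phi(\tau/2)\ge\Phi(\tau)$, and $\tau\le z\le2\tau$.
- If $\rho\ge\tau/2$ and $\|h'\|<\tau/2$, then $\|h''\|^2\ge3\tau^2/4$, and $z'=(\rho^2+\|h''\|^2)^{1/2}$ lies in $[z/2,z]$. Since $\|x+h\|+\|x-h\|\ge2z'$,
$$Q\ge2[\Phi(z')-\Phi(\rho)]\ge2(1-\rho/z')\Phi(z')\ge\|h''\|^2\Phi(z')/z'^2.$$

In these cases take $S$ conditionally uniform on $[z,2z]$. As $\mu([z/2,3z])\le C\Phi(z)/z$, (4.3) again gives (4.6).

*Conclusion.* The variable $S$ is comparable to $R+r$. Hence, by convexity and (2.1),

$$T(S,\lambda\tau)\ge\lambda\tau\,\Phi(S)/S\ge c\lambda r\ell,\qquad E\Phi(S)\le C[v+\Phi(r)]\le C(v+e).$$

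Insert $(S,U)$ and $t=\lambda\tau$ in (4.2), and use (4.5) and (4.6). For some $C_1\ge1$ depending only on $D$,

$$\Delta(r)\le C_1\big[\lambda e+\lambda^{-1}\chi_n(v+e)\big].$$

Set $\lambda=1/(16C_1)$, $K=16C_1/\lambda$ and $e=K\chi_nv$. If $K\chi_n>1$, the assertion follows from Theorem 3.3, because $\omega_n\le D$.

Otherwise $e\le v$, and $\Delta(r)\le3e/16$. With probability at least $3/4$ we then have $|G_n-G_n(0)|<e$ throughout $\Gamma$. Suppose that on this event a Monte Carlo action lay outside $\Gamma$. The segment joining it to 0 would contain a point $a'$ with $f(a')=v+e$ and, by convexity, $f_n(a')\le f_n(0)$. This gives $G_n(0)-G_n(a')\ge e$, a contradiction. $\square$

**4.7 Corollary:** *For $\Phi(t)=t^p$, the worst-case errors have the following orders, with constants depending only on $p$. The first two rows refer to probability $3/4$; they are attained by direct sampling and improved by no method.*

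| | $0<p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| Regret, arbitrary closed $A$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/p}$ |
| Regret, convex $A$, or $A=\mathbb R^q$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1/(p-1)}$ |
| Mean relative error of $v_n$, best importance function | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

**Proof:** Here $\sup\delta_n(r,R)/R=n^{-1/\max(2,p)}$ and $\gamma_n\asymp n^{-1/2}$. Theorems 3.3 and 3.6 give the first and third rows.

For $p\le1$, subadditivity gives $\Phi(|a|)+\Phi(|a-1|)\ge\Phi(1)$. The two-point example in Theorem 3.3 therefore also works with $A=\mathbb R$.

For $p>1$ we evaluate $\chi_n$. Homogeneity and Taylor's formula give

$$T(s,t)\le Ct(s+t)^{p-1},\qquad B(s,t)\ge ct^2(s+t)^{p-2}.$$

Put $m^p=E(S+t)^p$. When the expression in (4.1) is positive, (2.1) gives $t^p\le CES^p$, and hence $m^p\le CES^p$.

For $p\le2$, the Cauchy–Schwarz and Jensen inequalities give

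$$E[UT-B]\le Cn^{-1/2}tm^{p-1}-ct^2m^{p-2}\le Cm^p/n.$$

This order is attained with $S=1$, $U=(8n)^{-1/2}$ and $t$ a small multiple of $U$.

For $p>2$, Hölder's inequality and $EU^p\le1/n$ give

$$E[UT-B]\le Cn^{-1/p}tm^{p-1}-ct^p\le Cn^{-1/(p-1)}m^p.$$

Conversely, let $(S,U)=(1,1)$ with probability $\eta=1/(8n)$, and $(0,0)$ otherwise. The expression in (4.1) is at least $t-t^p/\eta$ for $t\le1$, and this equals $t/2$ at $t=(\eta/2)^{1/(p-1)}$. $\square$

**4.8 Remark:** For nonconvex $\Phi$ and the particular choice $A=\mathbb R^q$, Theorem 3.5 is exact and $C\omega_n$ bounds the regret when $D<\infty$. We have not shown that this rate is always sharp for that choice of $A$. It is sharp for concave $\Phi$, by Remark 3.7 and the subadditivity argument above. The optimal dependence on the confidence level, and on a fixed dimension, is not addressed here.
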